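\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bu}{\mathbf u}

\begin{document}

\title{Bounded confidence and the loss of pure Nash equilibria\\ in Boltzmann games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the open-loop game between groups of opinion leaders that Albi, Pareschi and Zanella approximated by a best-reply strategy. Suppose that the groups are further apart than the followers' confidence radius, that they have room to move in the opinion interval, that some group has a radical aim and at least two have populist aims, and that the noise is small. We prove that with two groups the game has no pure Nash equilibrium on long horizons: every pure profile has a regret linear in the horizon, with an explicit and optimal constant. With any number of groups, no equilibrium, pure or mixed, stays near a deterministic steady state. These results hold for the microscopic, Boltzmann and Fokker--Planck dynamics, with arbitrary compromise functions among followers. For two groups and Lipschitz kernels, mixed equilibria of the microscopic game exist and remain random in the mean-field limit. For two groups the confidence threshold is sharp, within a class of games with cohesive followers and weak populism. In contrast, the noiseless microscopic best-reply dynamics converges to a steady state for a class of distance-dependent kernels that includes sharp bounded confidence.
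\end{abstract}

\section{Introduction}

Kinetic theory has made it possible to study controlled multi-agent systems that are too large for a direct treatment. A common approach solves the control problem over a single time step and inserts the resulting feedback in the binary interactions. This leads to Boltzmann and Fokker--Planck equations whose stationary states describe the outcome of the control \cite{AHP,APZ14}. When several controllers have different aims, the object being approximated is a Nash equilibrium. For games with infinitesimal players, the relation between the two is discussed in \cite{DHL}.

Albi, Pareschi and Zanella \cite{APZ} applied this approach to $M$ groups of leaders competing for a population of followers. Each group weighs a \emph{radical} aim, to hold a preferred opinion, against a \emph{populist} aim, to be close to the followers' mean. All groups are moved by the sum of their controls. The authors formulate a differential game and replace its equilibrium by an instantaneous best reply. They compute stationary states for constant kernels and simulate the model with bounded confidence. This leaves two basic questions. Does the game have an equilibrium? If so, does the equilibrium settle as the best reply does?

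The present work answers these questions for separated leaders, completely so as regards pure equilibria of two groups on long horizons. We consider the game as posed in \cite{APZ}, with controls that are functions of time, and we allow all square-integrable controls. Our main assumptions are that neighbouring groups are further apart than the confidence radius $\Delta$, that the opinion interval leaves them room to move, and that the noise is small. Some group must have a radical aim, and at least two must have populist aims.

For two groups we prove that \emph{there is no pure Nash equilibrium once the horizon $T$ is large}. The total gain available from unilateral deviations is at least $(\gamma-\kappa)T-C$, where $\gamma>0$ is explicit and $\kappa$ can be taken arbitrarily small as the noise vanishes. For any number of groups, no equilibrium stays near a deterministic steady state (Theorem \ref{thm:main}). The constants do not depend on the number of agents, on the followers' initial opinions, or on how the followers interact with each other. For two groups and Lipschitz kernels, mixed equilibria of the microscopic game exist, and their randomness survives as the population grows. Hence no deterministic kinetic equation describes their limit (Corollary \ref{cor:mf}).

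Two further theorems locate the cause. If $\Delta$ exceeds the spread of the leaders, the followers are cohesive and start between the leaders, the radical aims balance, and populism is weak, then a pure equilibrium exists on every horizon (Theorem \ref{thm:wide}). For two groups at distance $d$ the transition therefore occurs at $\Delta=d$. Moreover, for monotone piecewise polynomial kernels that depend on distance, the noiseless best-reply dynamics has a Lyapunov function and converges (Theorem \ref{thm:br}). Thus, for separated leaders, convergence to a steady state comes from the short sight of the best reply and is not a property of the game.

The mechanism is the memory that bounded confidence gives to the followers. A group can collect all of them by a manoeuvre of finite cost and then keep them at no further cost. The difficulty is that the opponents' controls are arbitrary and may be large. We overcome it with randomized deviations that have different effects on the followers but the same mean. When their control costs are summed over the players, the unknown controls cancel, except for a term proportional to $M-2$.

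The gathering of bounded confidence agents by a single leader was studied by Wongkaew, Caponigro and Borz\`i \cite{WCB} and by Dietrich, Martin and Jungers \cite{DMJ}. The slow sweep of Section \ref{sec:capture} is an idea from \cite{DMJ}. Here it must be carried out by a rigid array of competing leaders, with errors, and at the level of measures. Open-loop equilibria of opinion games have been obtained for linear-quadratic models \cite{NO} and under convexity assumptions \cite{Ete}. The stability of competitive one-step control on linear networks is analysed in \cite{GB}. Non-convex games can of course lack pure equilibria, and a recent example is the static influencer game of \cite{LF}. We know of no earlier result that decides the existence of equilibria for the game of \cite{APZ} with bounded confidence.

The paper is organized as follows. Section \ref{sec:model} describes the game at the microscopic and kinetic levels. Section \ref{sec:sep} contains the main theorem and the study of mixed equilibria. Section \ref{sec:wide} treats wide confidence, and Section \ref{sec:br} the best reply. In Section \ref{sec:ex} we apply the results to the test cases of \cite{APZ} and show that $\gamma$ is optimal.

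\section{The differential game and its kinetic descriptions}\label{sec:model}

\subsection{Microscopic modelling}

Let $I=[-1,1]$ and $M\ge2$. Group $k$ chooses a control $u^k\in L^2(0,T)$, and we set
\[
U=\sum_{k=1}^Mu^k,\qquad z(t)=\int_0^tU(s)\,ds .
\]
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(0,T)$. The followers' opinions $w_i$ and the leaders' opinions $v_h^k$ start in $I$ and obey
\begin{equation}\label{eq:micro}
\begin{aligned}
\dot w_i&=\frac1{N_F}\sum_{j=1}^{N_F}P(w_i,w_j)(w_j-w_i)+\sum_{k=1}^M\frac1{N_k}\sum_{h=1}^{N_k}R^k(w_i,v_h^k)(v_h^k-w_i),\\
\dot v_h^k&=\frac1{N_k}\sum_{p=1}^{N_k}S^k(v_h^k,v_p^k)(v_p^k-v_h^k)+U .
\end{aligned}
\end{equation}
A follower at an endpoint of $I$ is stopped if its velocity points outwards. This rule is inactive while the leaders are in $I$.

The kernels take values in $[0,1]$. We assume that $S^k$ is symmetric and that, for constants $s_0,r>0$ and $0<\rho\le\Delta\le2$,
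\begin{equation}\label{eq:ker}
S^k\ge s_0,\qquad R^k\ge r\ \text{ if }|w-v|<\rho,\qquad R^k=0\ \text{ if }|w-v|>\Delta .
\end{equation}
The kernels $P$ and $R^k$ may also depend on time and on the followers' knowledge $x$, whose evolution is independent of the opinions. In particular $P$ need not be symmetric. The credibility kernels $H(w,v)K(x,\Psi)$ of \cite[Section 5]{APZ} satisfy \eqref{eq:ker} when $H$ does and the knowledge is bounded.

At a discontinuity of a kernel we allow any measurable weights between its lower and upper limits, symmetric if the kernel is. If solutions are not unique, we fix one for each $U$, in a measurable way. No result depends on this choice.

\subsection{The Boltzmann and Fokker--Planck descriptions}

Let $f(t)$ be the distribution of the followers' knowledge and opinion, with opinions in $I$. Let $g^k(t)$ be the distribution of group $k$ on $\RR$. Both are probability measures, and for \eqref{eq:micro} they are the empirical measures. We denote by $m_F$ and $m_L^k$ the mean opinions, by $V_k$ the variance of $g^k$, and we put $a_k=m_L^k(0)$. We assume $a_k\in I$ and $V_k(0)\le1$. The followers' velocity field is
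\[
\mathcal V=\int P\,(w_*-w)\,df+F,\qquad F=\sum_{k=1}^M\int R^k\,(v-w)\,dg^k .
\]

In the Boltzmann model with parameter $\varepsilon\le1/2$, each of the interactions
\begin{equation}\label{eq:bin}
\begin{gathered}
w'=w+\varepsilon P\,(w_*-w)+\sqrt\varepsilon\,\xi D(w),\qquad
w''=w+\varepsilon R^k(v-w)+\sqrt\varepsilon\,\xi D(w),\\
v'=v+\varepsilon S^k(v_*-v)+\varepsilon U+\sqrt\varepsilon\,\xi D(v)
\end{gathered}
\end{equation}
occurs at rate $1/\varepsilon$. The random variables $\xi$ are centred with variance at most $\sigma^2$, and $0\le D\le1$. Both may differ between the rules. The opinions $w',w''$ are projected on $I$ if they leave it. These are the rules of \cite{APZ} in the quasi-invariant scaling of \cite{Tos}, with the interaction frequencies absorbed in the kernels and the control normalized as in \eqref{eq:micro}.

The Fokker--Planck model, to which we assign $\varepsilon=0$, has the same drifts and the corresponding diffusion, with reflection of the followers at $\pm1$. For both kinetic models we assume that a weak solution with finite second moments has been fixed for each $U$. We only use the following two properties.

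\begin{proposition}\label{prop:K}
Put $\delta=0$ for \eqref{eq:micro} and $\delta=4(M+1)(\varepsilon+\sigma^2)$ for the kinetic models.
\begin{enumerate}
\item[(K1)] We have $m_L^k=a_k+z$ and $\int_0^TV_k\,dt\le(1+\delta T+\delta\|U\|^2)/s_0$.
\item[(K2)] Let $B_t=[b_-(t),b_+(t)]$ be an interval with Lipschitz endpoints that meets $I$, and let $\phi=\dist(w,B_t)^2$. Then, in time-integrated form,
\[
\frac d{dt}\int\phi\,df\le\int(\partial_t\phi+\mathcal V\,\partial_w\phi)\,df+\delta .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The symmetry of $S^k$ gives $\dot m_L^k=U$. Testing with $v^2$ gives
\[
\dot V_k\le-\iint\big(S^k-\varepsilon(S^k)^2\big)(v-v_*)^2\,dg^k dg^k+\varepsilon U^2+\sigma^2\le-s_0V_k+\delta(1+U^2),
\]
with $\varepsilon=\sigma=0$ in the microscopic case. This proves (K1).

Since $B_t$ meets $I$, projection on $I$ does not increase $\phi$, and $\partial_w\phi(1)\ge0\ge\partial_w\phi(-1)$. Hence the boundary rules contribute non-positive terms. For the Boltzmann model we use $\phi(w+h)\le\phi(w)+h\,\partial_w\phi(w)+h^2$. Each of the $M+1$ interactions of a follower satisfies $\varepsilon^{-1}\EE h^2\le4\varepsilon+\sigma^2$, which gives (K2). For the Fokker--Planck model we mollify $\phi$ in $w$ and use $\partial_w^2\phi\le2$. For \eqref{eq:micro} we use the chain rule. The knowledge dynamics does not appear because $\phi$ does not depend on $x$.
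\end{proof}

\subsection{Strategies and equilibria}

Group $k$ has a preferred opinion $\bar v^k\in I$, a penalty $\nu^k>0$, and radical and populist weights $\psi^k,\mu^k\ge0$ with $\psi^k+\mu^k=1$. Its cost is
\[
J^k=\frac12\int_0^T\Big[\int\big(\psi^k|v-\bar v^k|^2+\mu^k|v-m_F|^2\big)dg^k+\nu^k|u^k|^2\Big]dt .
\]
Put $\omega_k=\mu^k/\nu^k$ and $\ell_k(z)=\frac{\psi^k}{2\nu^k}(a_k+z-\bar v^k)^2$. By (K1), the normalized cost $\mathcal J_k=J^k/\nu^k$ is
\begin{equation}\label{eq:cost}
\mathcal J_k=\int_0^TL_k\,dt+\frac12\|u^k\|^2,\qquad
L_k=\ell_k(z)+\frac{\omega_k}2(a_k+z-m_F)^2+\frac{V_k}{2\nu^k}.
\end{equation}
We assume throughout that some $\psi^k$ is positive, and define
\begin{equation}\label{eq:gamma}
A=\sum_k\frac{\psi^k}{\nu^k},\qquad
\zeta=\frac1A\sum_k\frac{\psi^k}{\nu^k}(\bar v^k-a_k),\qquad
\gamma=\frac12\min_{y\in\RR}\sum_k\omega_k(a_k-y)^2 .
\end{equation}
Thus $\sum_k\ell_k(z)=\sum_k\ell_k(\zeta)+\frac A2(z-\zeta)^2$. If the $a_k$ are distinct, then $\gamma>0$ exactly when at least two of the $\mu^k$ are positive.

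A \emph{mixed profile} $\bu=(u^1,\dots,u^M)$ consists of independent random controls with $\EE\|u^k\|^2<\infty$. It is \emph{pure} if the controls are deterministic. From now on $\EE$ and $\Var$ refer to the players' randomization. The \emph{regret} of a profile is the Nikaid\^o--Isoda gap \cite{NI}
\[
\mathcal G(\bu)=\sum_{k=1}^M\Big(\EE\mathcal J_k(\bu)-\inf_{u\in L^2(0,T)}\EE\mathcal J_k(u,\bu^k_-)\Big)\ge0,
\]
where $\bu^k_-$ denotes the controls of the other groups. A \emph{Nash equilibrium} is a profile with $\mathcal G(\bu)=0$.

\section{Games with separated leaders}\label{sec:sep}

\subsection{The regret inequalities}

Order the groups so that $a_1<\dots<a_M$, and put $d_j=a_{j+1}-a_j$. In this section we assume
\begin{equation}\label{eq:sep}
\min_jd_j>\Delta,\qquad a_M-a_1+\max_jd_j\le2,\qquad a_k+\zeta\in I\ \text{ for all }k .
\end{equation}
The first condition is the separation of the leaders. The other two concern the interval
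\[
Z=[z_-,z_+]=[-1-a_1,\,1-a_M]
\]
of translations that keep all the means $m_L^k$ in $I$. They say that $Z$ has length at least $\max_j d_j$ and contains $\zeta$. By \emph{the data} we mean $M,s_0,r,\rho,\Delta$ and the numbers $a_k,\bar v^k,\psi^k,\nu^k$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:ker} and \eqref{eq:sep}. For every $\kappa>0$ there are $\delta_0,C>0$, depending only on $\kappa$ and the data, with the following property. In each of the three models, if $\delta\le\delta_0$, then for every $T>0$, every mixed profile $\bu$ and every $z_\infty\in[-2,2]$,
\begin{align}
\mathcal G(\bu)+\frac{M-2}2\,\|\EE U\|^2+C\int_0^T\Var z(t)\,dt&\ge(\gamma-\kappa)T-C,\label{eq:A}\\
\mathcal G(\bu)+C\,\EE\|z-z_\infty\|^2&\ge(\gamma-\kappa)T-C.\label{eq:B}
\end{align}
\end{theorem}

Taking $\kappa=\gamma/4$ and $T\ge4C/\gamma$, we obtain the following consequences.

\begin{corollary}\label{cor:main}
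Assume in addition that at least two of the $\mu^k$ are positive. There are $\delta_0,T_0,c>0$, depending only on the data, such that the following holds for $\delta\le\delta_0$ and $T\ge T_0$.
\begin{enumerate}
\item[(i)] If $M=2$, there is no pure Nash equilibrium. Every pure profile has regret at least $\gamma T/2$, and every mixed equilibrium satisfies $\int_0^T\Var m_L^k(t)\,dt\ge cT$.
\item[(ii)] For any $M$, every equilibrium satisfies $\EE\int_0^T|m_L^k(t)-b|^2dt\ge cT$ for all $k$ and all $b\in I$.
\item[(iii)] If $M\ge3$, every pure equilibrium satisfies $\int_0^T|\dot m_L^k|^2dt\ge\gamma T/(M-2)$.
\end{enumerate}
\end{corollary}

\begin{rmk}
For a pure profile, the deviations used to prove \eqref{eq:A} keep all the means $m_L^k$ in $I$. Therefore the statements about pure profiles in (i) and (iii) also hold if this state constraint is imposed on the players.
\end{rmk}

\subsection{Capture of the followers}\label{sec:capture}

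Fix $\eta>0$ with
\begin{equation}\label{eq:eta}
5\eta<\min\{\rho,\ \min_jd_j-\Delta\}.
\end{equation}
The letter $K$ denotes constants that depend only on $\eta$ and the data.

Given a reference path $\theta(t)$, call $p_j=a_j+\theta$ the \emph{nominal position} of group $j$. Let $B_t=[b_-,b_+]$ be as in (K2). We say that $B_t$ is \emph{guarded} by $\theta$ if, for almost every $t$, one of the conditions
\begin{enumerate}
\item[(G1)] $b_+\ge1$,
\item[(G2)] $\dot b_+\ge M\Delta$,
\item[(G3)] $\dot b_+\ge-r\eta$, and $b_+-p_j\in[2\eta,3\eta]$ for some $j$,
\end{enumerate}
holds, and so does one of the mirror-image conditions for $b_-$.

\begin{lemma}\label{lem:guard}
Let $B_t$ be guarded by $\theta$. For any control $U$, put
\[
Y(t)=\int\dist(w,B_t)^2df,\qquad
\mathcal E(t)=\sum_j\int|v-p_j|^2dg^j=\sum_j\big(V_j+(z-\theta)^2\big).
\]
Then $\dot Y\le K(Y+\mathcal E)+\delta$ in time-integrated form.
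\end{lemma}

\begin{proof}
We apply (K2). If $w>b_+$, then $P\,(w_*-w)\le\dist(w_*,B_t)$, and the mirror inequality holds for $w<b_-$. The interactions among followers therefore contribute at most
\[
2\Big(\int\dist(w,B_t)\,df\Big)^2\le2Y .
\]

Consider a follower at $w=b_++s\in I$ with $s>0$. Then $s\le2$, and (G1) does not hold. The remaining part of the integrand in (K2) is $2s(F-\dot b_+)$. It suffices to prove
\begin{equation}\label{eq:pull}
F-\dot b_+\le K(s+\mathcal E),
\end{equation}
since the followers below $b_-$ are treated in the same way. By \eqref{eq:ker} we have $|F|\le M\Delta$. This gives \eqref{eq:pull} under (G2), and also under (G3) when $s>\eta$.

Assume (G3) and $s\le\eta$, so that $w-p_j\in(2\eta,4\eta]$. Call a leader \emph{regular} if it lies within $\eta$ of the nominal position of its group. The other leaders have total mass $\pi\le\mathcal E/\eta^2$, and each exerts a pull of at most $\Delta$. There are three kinds of regular leaders.
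\begin{itemize}
\item Those of the groups $i<j$ lie below $w$, so their pull is non-positive.
\item Those of group $j$ lie below $w$ at a distance in $(\eta,5\eta]$, so their pull is at most $-r\eta$.
\item Those of the groups $i>j$ lie at a distance of at least $d_j-5\eta>\Delta$, so they do not act.
\end{itemize}
Hence $F\le-r\eta+(r\eta+\Delta)\pi$, and \eqref{eq:pull} follows.
\end{proof}

\begin{lemma}\label{lem:man}
There is $\tau>0$, depending only on $\eta$ and the data, with the following property. For each $k$ there are a smooth path $\theta_k:[0,\tau]\to Z$, equal to $\zeta$ near $0$ and near $\tau$, and an interval $B_t$ guarded by $\theta_k$, such that
\[
B_0\supset I,\qquad B_\tau=[a_k+\zeta-2\eta,\ a_k+\zeta+2\eta].
\]
\end{lemma}

\begin{proof}
Say that an endpoint is \emph{attached} to group $j$ if $b_+=p_j+2\eta$, or $b_-=p_j-2\eta$, respectively. We use two moves. In each of them $\theta$ is smooth, monotone, and constant near the beginning and the end.

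In a \emph{slide}, $\theta$ moves with speed at most $r\eta$ and the attached endpoints move with it. They satisfy (G3).

A \emph{relay} from group $j$ to group $j'$ has two phases. During a time $\eta/(M\Delta)$, the path $\theta$ changes by $a_j-a_{j'}$, so that group $j'$ takes the place of group $j$. Meanwhile the attached endpoints move outwards by $\eta$ at speed $M\Delta$, and satisfy (G2). Then $\theta$ rests for a time $1/r$, while these endpoints return at speed $r\eta$. They satisfy (G3) and end up attached to group $j'$. By \eqref{eq:sep}, a relay from $j$ to $j-1$ that starts at $z_-$ stays in $Z$. So does a relay from $j$ to $j+1$ that starts at $z_+$.

Start with $B=[-1-2\eta,1+2\eta]$, whose endpoints satisfy (G1), and move $\theta$ from $\zeta$ to $z_+$. Now $p_M=1$, so $b_+$ is attached to group $M$. Keeping $b_-$ fixed, slide to $z_-$, relay to group $M-1$, slide to $z_-$ again, and continue until $b_+$ is attached to group $1$ and $\theta=z_-$. At this point $p_1=-1$, so both endpoints are attached to group $1$.

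For $j=1,\dots,k-1$, slide to $z_+$ and relay from $j$ to $j+1$. Finally slide to $\zeta$, and rest there long enough to give all the paths the same duration. The interval always contains the position of the attached group or the place of the current relay, so it meets $I$.
\end{proof}

The final interval remains guarded for as long as $\theta=\zeta$. Thus the manoeuvre $\theta_k$ gathers any population near group $k$, and no motion is needed to keep it there.

\subsection{Proof of Theorem \ref{thm:main}}

Choose $\eta$ satisfying \eqref{eq:eta} and $\eta\sum_k(1+6\omega_k)\le\kappa/3$. Let $n>M$ be an integer, to be fixed later. The constants $K$ do not depend on $n$, while the constants $C$ may. The left-hand sides of \eqref{eq:A} and \eqref{eq:B} are non-negative, so we may assume $T\ge\tau$.

Write $\bar u^k=\EE u^k$ and $\tilde u^k=u^k-\bar u^k$. Let $\tilde z^k(t)=\int_0^t\tilde u^k$, and put
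\[
\bar U=\EE U,\qquad \bar z=\EE z,\qquad \mathcal N=\sum_k\EE\|\tilde u^k\|^2 .
\]
By \eqref{eq:cost} and \eqref{eq:gamma}, with $y=m_F-z$,
\begin{equation}\label{eq:low}
\sum_k\EE\mathcal J_k(\bu)\ge\Big(\gamma+\sum_k\ell_k(\zeta)\Big)T+\frac A2\|\bar z-\zeta\|^2+\frac12\sum_k\|\bar u^k\|^2+\frac{\mathcal N}2 .
\end{equation}

\medskip\noindent\emph{Step 1: random paths with a common mean.}
Divide time into slots $[i\tau,(i+1)\tau]$, $i\ge0$. For each $k$, form a word of length $n$ as follows. Its first $M$ letters are the manoeuvres $\theta_1,\dots,\theta_M$, in an order that ends with $\theta_k$. Its other letters are rests at $\zeta$. Repeat this word periodically, with a uniformly random phase independent of $\bu$.

Define a random path $\Theta_k$ with values in $Z$. In slot $0$ it goes from $0$ to $\zeta$ along a fixed smooth path that is constant near both ends. In the other slots contained in $[0,T]$ it follows the periodic word. In the last, incomplete slot it rests at $\zeta$.

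In each complete slot $i\ge1$, each manoeuvre occurs with probability $1/n$. Hence
\[
\Theta:=\EE\Theta_k\quad\text{does not depend on }k,
\]
and in these slots it equals $\zeta+\frac1n\sum_j(\theta_j-\zeta)$. Moreover,
\begin{equation}\label{eq:lot}
\dot\Theta(0)=\dot\Theta(T)=0,\qquad \|\ddot\Theta\|^2+\|\dot\Theta_k\|^2\le K(1+T/n).
\end{equation}
Call a time \emph{good} if it lies in a complete slot of index $i>n$ in which $\Theta_k$ rests. The other times have total measure at most $K(n+T/n)$. At a good time, the last manoeuvre performed is $\theta_k$, and it began at most $n\tau$ earlier.

\medskip\noindent\emph{Step 2: the deviations and their control costs.}
Let $\beta=1$ for \eqref{eq:A} and $\beta=1/M$ for \eqref{eq:B}. Put $z^0(t)=z_\infty\min\{t,1\}$ and $H_k=\Theta_k-(1-\beta)z^0$. The mean $H=\EE H_k$ does not depend on $k$. Let group $k$ deviate to
\[
\hat u^k=\bar u^k-\beta\bar U+\dot H_k .
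\]
This is a lottery over $n$ deterministic controls, so its expected cost bounds the infimum in $\mathcal G$ from above. Since $\sum_k\bar u^k=\bar U$, expanding the squares gives
\begin{equation}\label{eq:cancel}
\begin{aligned}
\frac12\sum_k\EE\|\hat u^k\|^2-\frac12\sum_k\|\bar u^k\|^2
={}&\Big(\frac M2\beta^2-\beta\Big)\|\bar U\|^2+(1-M\beta)\langle\bar U,\dot H\rangle\\
&+\frac12\sum_k\EE\|\dot H_k\|^2 .
\end{aligned}
\end{equation}
The last term is at most $K(1+T/n)$. The middle term vanishes if $\beta=1/M$. If $\beta=1$, then $H=\Theta$, and an integration by parts with \eqref{eq:lot} gives
\[
(1-M)\langle\bar U,\dot\Theta\rangle=(M-1)\langle\bar z-\zeta,\ddot\Theta\rangle\le\frac A2\|\bar z-\zeta\|^2+K(1+T/n).
\]

\medskip\noindent\emph{Step 3: the running costs.}
In this step $f$, $V_j$ and $L_k$ refer to the profile in which only group $k$ deviates. The leaders' translation is then $\Theta_k+e_k$, where
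\[
e_k=(1-\beta)(\bar z-z^0)+\sum_{j\ne k}\tilde z^j .
\]
By the independence of the controls,
\[
\EE\|e_k\|^2\le\mathcal D:=(1-\beta)^2\|\bar z-z^0\|^2+\int_0^T\Var z\,dt .
\]
The total control $\hat U=\dot\Theta_k+\dot e_k$ satisfies
\[
\EE\|\hat U\|^2\le K\mathcal Q,\qquad \mathcal Q:=1+T+\mathcal N+(1-\beta)\|\bar U\|^2 .
\]
Hence (K1) gives $\EE\int_0^TV_j\,dt\le K(1+\delta\mathcal Q)$ for every $j$.

Let $t$ be a good time. We apply Lemmas \ref{lem:guard} and \ref{lem:man} with reference path $\Theta_k$, starting from the beginning of the last manoeuvre. At that moment $Y=0$, because $B_0\supset I$. Gronwall's inequality gives
\[
Y(t)\le C\int_{t-n\tau}^t\Big(e_k^2+\sum_jV_j+\delta\Big)ds .
\]
We also have $|m_F(t)-a_k-\zeta|\le2\eta+\sqrt{Y(t)}$ and $\ell_k(\zeta+e)\le\ell_k(\zeta)+\eta+Ke^2$. Therefore, at good times,
\[
L_k\le\ell_k(\zeta)+(1+6\omega_k)\eta+K(e_k^2+Y+V_k).
\]
At all other times $L_k\le K(1+e_k^2+V_k)$, since $\Theta_k$ and $m_F$ are bounded. Integrating and taking expectations, we obtain
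\begin{equation}\label{eq:run}
\EE\int_0^TL_k\,dt\le\Big(\ell_k(\zeta)+(1+6\omega_k)\eta+\frac Kn\Big)T+C(1+\mathcal D+\delta\mathcal Q).
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
We subtract the costs of the $M$ deviations, bounded by \eqref{eq:cancel} and \eqref{eq:run}, from \eqref{eq:low}. This gives
\[
\begin{aligned}
\mathcal G(\bu)+\Big(\frac M2\beta^2-\beta+C\delta(1-\beta)\Big)\|\bar U\|^2+C\mathcal D
\ge{}&\Big(\gamma-\frac\kappa3-\frac Kn-C\delta\Big)T\\
&+\Big(\frac12-C\delta\Big)\mathcal N-C .
\end{aligned}
\]
Fix $n$ so that $K/n\le\kappa/3$. Then fix $\delta_0$ so that $C\delta_0\le\min\{\kappa/3,1/(2M)\}$. The right-hand side is now at least $(\gamma-\kappa)T-C$.

For $\beta=1$ this is \eqref{eq:A}. For $\beta=1/M$ the coefficient of $\|\bar U\|^2$ is at most $-\frac1{2M}+C\delta\le0$, and
\[
\mathcal D\le\EE\|z-z^0\|^2\le2\,\EE\|z-z_\infty\|^2+8 .
\]
This gives \eqref{eq:B}. \qed

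\subsection{Mixed equilibria and the mean-field limit}

We now show that the statements about mixed equilibria are not empty.

\begin{proposition}\label{prop:mixed}
Consider the microscopic game with kernels that are Lipschitz in the opinions, uniformly in time and knowledge. For every $T$ it has a mixed Nash equilibrium. There is a constant $L$, depending only on $T$, $M$ and the $\nu^k$, such that every equilibrium satisfies $\|u^k\|\le L$ almost surely.
\end{proposition}

\begin{proof}
Here $C$ depends only on $T$, $M$ and the $\nu^k$. Since $|m_F|\le1$ and $V_k\le1$,
\[
\Big|J^k-\frac12\|z\|^2-\frac{\nu^k}2\|u^k\|^2\Big|\le C(1+\|z\|).
\]
Let $\bu$ be an equilibrium, either of the full game or of the game restricted to a ball of $L^2(0,T)$ centred at the origin. Put $z^k(t)=\int_0^tu^k$, so that $\|z^k\|\le T\|u^k\|$. Choose $\lambda\in(0,1]$ with $\lambda T^2\le\min_k\nu^k/2$. The deviation from $u^k$ to $(1-\lambda)u^k$ is not profitable, and hence
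\[
\lambda\,\EE\langle z,z^k\rangle+\frac{\lambda\nu^k}4\,\EE\|u^k\|^2\le C\Big(1+\sum_j\EE\|u^j\|\Big).
\]
Summing over $k$ and using $\sum_k\langle z,z^k\rangle=\|z\|^2\ge0$, we get $\sum_k\EE\|u^k\|^2\le C$. It follows that $\EE J^k(0,\bu^k_-)\le C$. Since $J^k\ge\nu^k\|u^k\|^2/2$, there is $L$ such that every control of norm greater than $L$ is strictly worse than $0$. This proves the bound. It also shows that an equilibrium of the game restricted to the ball of radius $L$ is an equilibrium of the full game.

To find one, let group $k$ choose a pair $(u^k,e^k)$ with $\|u^k\|^2\le e^k\le L^2$, and replace $\|u^k\|^2$ by $e^k$ in its cost. With the weak topology for $u^k$, these pairs form a compact metric space. Weak convergence of the controls implies uniform convergence of $z$. By Gronwall's inequality for $w_i$ and $v_h^k-z$, it also implies uniform convergence of all opinions; the stopping rule at $\pm1$ does not increase the distance between two solutions. The costs are thus continuous.

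By Glicksberg's theorem \cite{Gli}, a game with finitely many players, compact metric strategy spaces and continuous costs has a mixed equilibrium. In this equilibrium $e^k=\|u^k\|^2$ almost surely, which completes the proof.
\end{proof}

\begin{corollary}\label{cor:mf}
Let $M=2$ and $\mu^1,\mu^2>0$. Assume \eqref{eq:ker} and \eqref{eq:sep}, and fix $T\ge T_0$. Take any sequence of microscopic games with these data and Lipschitz kernels, with arbitrary numbers of agents, and choose an equilibrium of each. Then the laws of the paths $m_L^k$ are relatively compact on $C([0,T])$, and every limit law satisfies
\[
\int_0^T\Var m_L^k(t)\,dt\ge cT .
\]
In particular, along no subsequence do the leaders' empirical measures have a deterministic limit.
\end{corollary}

\begin{proof}
By Proposition \ref{prop:mixed}, the paths lie in a fixed ball of $H^1(0,T)$, which is compact in $C([0,T])$. The bound of Corollary \ref{cor:main}(i) therefore passes to the limit. The empirical measures are supported in a fixed bounded interval, so a deterministic limit of them would give a deterministic limit of their means.
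\end{proof}

\section{Games with wide confidence}\label{sec:wide}

We next show that the separation condition cannot be relaxed. Consider the microscopic game in which the members of each group share the same opinion, so that $V_k\equiv0$, and $-1<a_1<\dots<a_M<1$. Assume that
\begin{equation}\label{eq:wide}
R^k=c_k\,\chi(|w-v|<\Delta),\qquad P\ge P_0\ \text{ is symmetric},\qquad w_i(0)\in[a_1,a_M],\qquad\zeta=0,
\end{equation}
where $c_k,P_0\in(0,1]$ and $\chi$ is the indicator function. The condition $\zeta=0$ holds, for example, if each group starts at its preferred opinion.

\begin{theorem}\label{thm:wide}
Assume \eqref{eq:wide} and $\Delta>a_M-a_1$. There are $\mu_0,C>0$, depending only on $M,\Delta,P_0$ and the $a_k,c_k,\nu^k$, with the following property. If all $\mu^k\le\mu_0$, then for every $T$ and $N_F$ the game has a pure Nash equilibrium, and it satisfies
\[
\|z\|^2+\|U\|^2\le C\max_k\mu^k .
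\]
\end{theorem}

For two groups satisfying \eqref{eq:wide} at distance $d\le1$, the threshold is therefore $\Delta=d$. Below it, any positive weights $\mu^1,\mu^2$ rule out pure equilibria on long horizons. Above it, pure equilibria exist on all horizons when these weights are small.

\begin{proof}
Take $\mu_0\le1/2$, and put
\[
d=a_M-a_1,\qquad c=\sum_kc_k,\qquad \bar a=\frac1c\sum_kc_ka_k,\qquad \omega=\max_k\omega_k .
\]
Choose $\eta>0$ such that $d+3\eta<\Delta$ and $B:=[a_1-2\eta,a_M+2\eta]\subset(-1,1)$. Write $\|z\|_1^2=\|z\|^2+\|\dot z\|^2$. Since $z(0)=0$, we have $\sup|z|\le\|z\|_1$.

Suppose that all followers are in $B$ at some time. For as long as $|z|\le\eta$, they stay in $B$ and interact with every leader. By the symmetry of $P$, their mean then solves
\begin{equation}\label{eq:lin}
\dot m=c\,(\bar a+z-m).
\end{equation}

\medskip\noindent\emph{Step 1: the linear game.}
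Let $\hat{\mathcal J}_k=\Phi_k(U)+\frac12\|u^k\|^2$ be the cost \eqref{eq:cost} with $m_F$ replaced by the solution $m$ of \eqref{eq:lin} with $m(0)=m_F(0)$. Each $\Phi_k$ is convex and quadratic. In the spirit of potential games \cite{MS}, let $U_*=\dot z_*$ minimize $\sum_k\Phi_k(U)+\frac12\|U\|^2$, and set $u_*^k=-\nabla\Phi_k(U_*)$. Then $\sum_ku_*^k=U_*$, and each group satisfies its first-order condition. Since $\psi^k\ge1/2$, there is $c_0>0$, depending only on the $\nu^k$, such that
\begin{equation}\label{eq:convex}
\hat{\mathcal J}_k(u_*^k+\dot h,\bu^k_{*-})\ge\hat{\mathcal J}_k(\bu_*)+c_0\|h\|_1^2
\qquad\text{for all }h\in H^1(0,T)\text{ with }h(0)=0 .
\end{equation}
The function $y=m-z-\bar a$ solves $\dot y=-cy-U$. Therefore $\|y\|+\sup|y|\le C(1+\|U\|)$, and $c\int_0^Ty\,dt=y(0)-y(T)-z(T)$. Since $a_k+z-m=a_k-\bar a-y$, we get
\begin{equation}\label{eq:linest}
\Big|\int_0^T(a_k+z-m)^2dt-(a_k-\bar a)^2T\Big|\le C(1+\|z\|_1^2).
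\end{equation}
Comparing $U_*$ with $0$, and using $\zeta=0$ and \eqref{eq:linest}, we find
\[
A\|z_*\|^2+\|U_*\|^2\le C\omega(1+\|z_*\|_1^2).
\]
For small $\mu_0$ this gives $\|z_*\|_1^2\le C\omega\le\eta^2/4$. In particular, the linear and the true costs agree at $\bu_*$.

\medskip\noindent\emph{Step 2: the followers forget large deviations.}
We claim that, for every control, the true dynamics satisfies
\begin{equation}\label{eq:forget}
\int_0^T\Gamma\,dt\ge-C(1+\|z\|_1^2),\qquad \Gamma:=(a_k+z-m_F)^2-(a_k-\bar a)^2 .
\end{equation}
Note that $\Gamma\ge-4$. Divide $[0,T]$ into unit intervals and a remainder. Discard the remainder and the unit intervals on which $\sup|z|>\eta$. On a unit interval $\sup z^2\le2\int(z^2+\dot z^2)$, so at most $1+2\|z\|_1^2/\eta^2$ pieces are discarded. It therefore suffices to prove $\int\Gamma\,dt\ge-C$ on any time interval where $|z|\le\eta$.

On such an interval, both terms of
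\[
X=\big(\max_iw_i-a_M-2\eta\big)_++\big(a_1-2\eta-\min_iw_i\big)_+\le2
\]
are non-increasing. Suppose that $\Gamma<0$ and that the highest follower is at $w>a_M+2\eta$. All interactions pull it downwards. If $w-a_M-z<\Delta$, then group $M$ alone gives $\dot w\le-c_M\eta$. Otherwise, $\Gamma<0$ implies
\[
w-m_F>\Delta+a_M-a_k-|a_k-\bar a|\ge\Delta-d,
\]
and the other followers give $\dot w\le-P_0(\Delta-d)$. The same argument applies to the lowest follower.

Thus $X$ decreases at a fixed positive rate whenever $X>0$ and $\Gamma<0$, and such times have total measure at most $C$. Once $X=0$, the mean $m_F$ solves \eqref{eq:lin}. From then on $\Gamma\ge\frac2c(a_k-\bar a)\dot m_F$, whose integral is at least $-8/c$. This proves \eqref{eq:forget}.

\medskip\noindent\emph{Step 3: no deviation is profitable.}
Let group $k$ deviate to $u_*^k+\dot h$. If $\sup|h|\le\eta/2$, then $|z|\le\eta$ throughout, the true cost equals the linear one, and \eqref{eq:convex} applies. Otherwise $\|h\|_1\ge\eta/2$. By \eqref{eq:convex}, \eqref{eq:linest} and \eqref{eq:forget}, the true cost increases by at least
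\[
c_0\|h\|_1^2-C\omega(1+\|h\|_1^2).
\]
This is positive when $\mu_0$ is small enough.
\end{proof}

\section{Asymptotic states of the best reply}\label{sec:br}

In the continuous-time limit, the best-reply strategy of \cite{APZ} is the feedback
\begin{equation}\label{eq:br}
U=\sum_k\lambda_k\big(\psi^k\bar v^k+\mu^km_F-m_L^k\big),
\end{equation}
with gains $\lambda_k>0$ proportional to $1/\nu^k$. In this section we take \eqref{eq:micro} as written in \cite{APZ}, without the stopping rule at $\pm1$. The coupling between leaders and followers is not reciprocal, but the system still has a Lyapunov function.

\begin{theorem}\label{thm:br}
Let $S^k\equiv1$, and let some $\psi^k$ be positive. Let $P$ and the $R^k$ be non-increasing functions of the distance between the two opinions, with values in $[0,1]$ and finitely many polynomial pieces. Then, along every solution of \eqref{eq:micro} with the feedback \eqref{eq:br}, all opinions converge as $t\to\infty$. Moreover,
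\[
\int_0^\infty\Big(U^2+\frac1{N_F}\sum_i\dot w_i^2\Big)dt\le C,
\]
where $C$ does not depend on the numbers of agents.
\end{theorem}

\begin{proof}
Put $\Lambda=\sum_k\lambda_k$ and $\mu=\Lambda^{-1}\sum_k\lambda_k\mu^k<1$. Then
\[
U=\Lambda(b+\mu m_F-z)\ \text{ with a constant }|b|\le2,\qquad \dot U=\Lambda(\mu\dot m_F-U).
\]
Up to any given time, all opinions are bounded by $1+\sup|z|$. Hence $\sup|z|\le2+\mu(1+\sup|z|)$, and the solution is bounded independently of time and of the numbers of agents.

Let $y_i=w_i-z$, $q=e^{-t/2}$ and $\xi_h^k=v_h^k(0)-a_k$, so that $v_h^k=z+a_k+q^2\xi_h^k$. Define $W(s)=\int_0^{|s|}s'P(s')\,ds'$, and define $W_k$ in the same way from $R^k$. These functions are semiconcave and semialgebraic. Consider the interaction energy
\[
\mathcal H(y,q)=\frac1{2N_F^2}\sum_{i,j}W(y_i-y_j)+\sum_k\frac1{N_FN_k}\sum_{i,h}W_k(y_i-a_k-q^2\xi_h^k).
\]
For almost every $t$, the interaction weights define a supergradient of $\mathcal H$. Its $y_i$-component is $-\dot w_i/N_F$, and its $q$-component $\pi$ satisfies $|\pi|\le C_1q$. The chain rule holds with this supergradient. Indeed, an absolutely continuous argument of $W$ or $W_k$ has zero derivative at almost every time at which it lies at one of the finitely many corners.

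Writing $E=N_F^{-1}\sum_i\dot w_i^2$, we obtain
\[
\dot{\mathcal H}=-E+U\dot m_F+\pi\dot q .
\]
Now set
\[
\mathcal L(y,U,q)=\mathcal H(y,q)+\frac{U^2}{2\Lambda}+(C_1+1)q^2\ge0 .
\]
Since $\dot m_F^2\le E$,
\begin{equation}\label{eq:lyap}
\dot{\mathcal L}\le-E+(1+\mu)U\dot m_F-U^2-q^2\le-\frac{1-\mu}2\,G^2,\qquad G^2:=E+U^2+q^2 .
\end{equation}
This proves the integral bound. It also shows that $\mathcal L$ decreases strictly to a limit $\mathcal L_\infty$.

We conclude with the classical length argument of \L ojasiewicz, using the following inequality from \cite{BDLS}. Let $\mathcal F$ be locally Lipschitz and semialgebraic. On each bounded set there are $\epsilon_0>0$ and an increasing continuous function $\varphi$ on $[0,\epsilon_0)$, of class $C^1$ on $(0,\epsilon_0)$ and with $\varphi(0)=0$, such that $\varphi'(\mathcal F)\,|p|\ge1$ for every Clarke subgradient $p$ at every point where $0<\mathcal F<\epsilon_0$.

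We apply it to $\mathcal F=\mathcal L-\mathcal L_\infty$. Supergradients are Clarke subgradients, and the supergradient of $\mathcal L$ given by the weights has norm at most $CG$. By \eqref{eq:lyap}, for almost every large $t$,
\[
-\frac d{dt}\varphi(\mathcal L-\mathcal L_\infty)\ge\frac{1-\mu}{2C}\,G .
\]
Thus $G$ is integrable on $(0,\infty)$. Hence $z$ and all the $w_i$ converge, and so do the $v_h^k$.
\end{proof}

\section{Examples and applications}\label{sec:ex}

We return to the bounded confidence tests of \cite[Section 6]{APZ}. The threshold $\delta_0$ has not been evaluated. The statements below hold without noise, and those derived from Corollary \ref{cor:main} also hold for small noise. We do not claim that the particular noise level simulated in \cite{APZ} is below $\delta_0$.

\subsection{Test I: two opposite groups}

Here
\[
a_2=-a_1=\tfrac12,\qquad \bar v^k=-a_k,\qquad \psi^k=\mu^k=\tfrac12,\qquad \nu^k=0.1,\qquad R^k=0.1\,\chi(|w-v|<0.75).
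\]
Condition \eqref{eq:sep} holds with $\zeta=0$, and $\gamma=5/4$. By Corollary \ref{cor:main}, this game has no pure Nash equilibrium on long horizons. By Theorem \ref{thm:br}, its microscopic best-reply dynamics converges.

The same example shows that $\gamma$ cannot be improved. Take the microscopic model with all followers initially at $0$ and $V_k\equiv0$. Consider the profile
\[
u^k(t)=\frac{\psi^k}{\nu^k}(\bar v^k-a_k)(T-t).
\]
Then $z\equiv0$ and $m_F\equiv0$. Against the other control, $u^k$ minimizes the convex functional $\int_0^T\ell_k(z)\,dt+\frac12\|u^k\|^2$. The gain of group $k$ from any deviation is therefore at most its populist cost $\omega_ka_k^2T/2=5T/8$. Together with \eqref{eq:A}, this gives
\[
\lim_{T\to\infty}\frac1T\inf_{\bu\text{ pure}}\mathcal G(\bu)=\gamma=\frac54 .
\]

\subsection{Test II: three groups with different strategies}

Here $a_k=\bar v^k$ takes the values $-\frac12,0,\frac12$, and $\Delta=0.25$. Again \eqref{eq:sep} holds with $\zeta=0$. The populist weights are $0.95$, $0.5$ and $0.05$. In the case of equal resources, $\nu^k=0.5$, we find $\gamma=0.115$.

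The microscopic best-reply dynamics converges, with $\int_0^\infty U^2dt<\infty$. On long horizons, however, no equilibrium stays near a deterministic steady state. Without noise, any pure equilibria must satisfy $\int_0^TU^2dt\ge0.23\,T-o(T)$.

\section*{Conclusion}

For separated leaders, small noise and long horizons, the open-loop game behind the Boltzmann model of \cite{APZ} behaves differently from its best-reply approximation. Two populist groups have no pure equilibrium, and with any number of groups no equilibrium stays near a deterministic steady state. For two groups and Lipschitz kernels, a kinetic description of the equilibria must contain a random drift that does not vanish with the size of the population. Within the class of Section \ref{sec:wide}, the loss of pure equilibria for two weakly populist groups occurs when the confidence radius falls below their distance.

Some questions remain open. For three or more groups we have shown that pure equilibria must keep moving, but we have not decided whether they exist. The borderline case $\Delta=d$, large noise, and equilibria in feedback strategies are not treated here.

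\end{document}
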